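\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}
\title[Oracle complexity of sharp convex problems]{The randomized oracle complexity of sharp convex inequality and minimization problems at high accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Algorithms that collect subgradient halfspaces can converge superlinearly on nonsmooth convex problems. We determine how fast such convergence can be in the worst case. Let $f$ be convex and $1$-Lipschitz on $\R^n$, satisfy a global error bound with a given constant $\kappa$, and have a minimizer in the unit ball. We count the expected number of exact first order oracle calls that a randomized algorithm needs to reach accuracy $e^{-L}$. First, for fixed $n$ and $\kappa>1$, the optimal count is $(1+o(1))\,nL/\log L$ if the optimal value is known, as in the convex inequality problem, and $(1+o(1))(n+1)L/\log L$ if it is not. Second, if $\kappa\ge4$ and $L$ exceeds a fixed polynomial in $n$ and $\log\kappa$, the count is within absolute constant factors of $L\min\{\kappa^2,n/\log L\}$. Lastly, a restarted version of our algorithm almost surely has error at most $k^{-(1-o(1))k/n}$ after $k$ calls, with $n+1$ in place of $n$ if the optimal value is unknown. Neither smoothness nor uniqueness of the minimizer is assumed.
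\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $f:\R^n\to\R$ be a convex function that is accessible only through its values and subgradients. This paper concerns the \emph{Convex Inequality Problem} (CIP)
\begin{equation}
\text{(CIP):}\quad\text{Find }x\text{ such that }f(x)\le0,
\end{equation}
and the \emph{Convex Minimization Problem} (CMP)
\begin{equation}
\text{(CMP):}\quad\text{Find }x\in K:=\{x\mid f(x)=f^*\},\text{ where }f^*:=\min f.
\end{equation}
A consistent CIP is the CMP for $\max\{f,0\}$, with the extra information that the optimal value is $0$. We write $\gap(x):=f(x)-f^*$, and let $\F(n,\kappa)$ be the class of convex $1$-Lipschitz functions on $\R^n$ for which $K\ne\emptyset$ and
\begin{equation}\label{eq:eb}
d(x,K)\le\kappa\,\gap(x)\quad\text{for all }x\in\R^n.
\end{equation}
Here $\kappa\ge1$. Condition \eqref{eq:eb} is called an error bound, or sharpness \cite{BF93}.

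Subgradient methods converge linearly under such conditions \cite{Pol69,Rob76,Gof77}, and reach accuracy $\epsilon$ on $\F(n,\kappa)$ in $O(\kappa^2\log(1/\epsilon))$ steps. Cutting plane methods need $O(n\log(1/\epsilon))$ steps. Without \eqref{eq:eb}, that bound is optimal at high accuracy, even for randomized algorithms \cite{NY83,BGP17}.

Polyak \cite{Pol69} proposed projecting onto several subgradient halfspaces at once; see \cite{DB23} for a recent treatment. Quadratic programs of this kind give superlinear convergence for smooth inequalities and sets \cite{GP98,BBG25}. Pang showed that smoothness is unnecessary, first for the intersection of convex sets \cite{Pan15} and then for the CIP \cite[Theorem 4.4]{Pan14}. Under a constraint qualification, his algorithms multiply the error by a factor tending to $0$ every $\bar p$ steps. The number $\bar p$ comes from a packing of the sphere and is exponential in $n$, and \cite[Remark 3.13]{Pan14} stresses the need to bound it. The factor is not quantified unless a second order condition holds.

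The closest later work is that of Charisopoulos and Davis \cite{CD22}. They treat the linearizations of a sharp, possibly nonconvex, function as equations, and obtain a superlinear gain from at most $n$ of them. Their rates need a H\"older bound on the linearization error, which a convex function need not satisfy. For an isolated minimizer they also get superlinear convergence without this bound, but then with no rate. Their method uses $f^*$ and their constants are exponential in $n$, and they ask whether either feature can be avoided. Gebken and Ulbrich \cite{GU26} obtain superlinear convergence from a higher order oracle.

An explicit rate is classical when $n=1$ and $f^*=0$. The values $f_i$ and slopes $g_i$ in Newton's method satisfy $f_{i+1}/f_i+g_{i+1}/g_i\le1$, an inequality used by Radzik \cite{Rad92} in fractional combinatorial optimization. It implies $f_k\le f_0((\log\kappa)/k)^k$. For $n\ge2$, we know of no superlinear bound in the literature that holds on all of $\F(n,\kappa)$.

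\subsection{Contributions of this paper}

We determine how many oracle calls a superlinear gain costs, and how large the gain can be. An \emph{oracle call} at $x$ returns $f(x)$ and one element of $\partial f(x)$. Algorithms may be randomized, compute with exact real numbers, and are given $n$, $\kappa$ and $\epsilon$. In the \emph{known model} they are also given $f^*$, and in the \emph{unknown model} they are not. Put
\[
L:=\log\frac1\epsilon,\qquad
\nu:=\begin{cases}n&\text{in the known model,}\\ n+1&\text{in the unknown model.}\end{cases}
\]
The \emph{cost} of a run is the number of calls up to and including the first call at a point with $\gap(x)\le\epsilon$. In either model, let $N(n,\kappa,\epsilon)$ be the infimum over algorithms of the worst expected cost. The worst case is over all $f\in\F(n,\kappa)$ with $d(0,K)\le1$, and all oracles for $f$.

\begin{thm}\label{thm:main}
(Oracle complexity under an error bound) The following hold in both models.

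(a) For fixed $n\ge1$ and $\kappa>1$,
\[
N(n,\kappa,\epsilon)=(1+o(1))\,\frac{\nu\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad\text{as }\epsilon\to0.
\]

(b) There is an absolute constant $C$ such that, whenever $n\ge1$, $\kappa\ge4$ and $L\ge(2n\log\kappa)^C$,
\[
\frac1C\,L\min\Big\{\kappa^2,\frac n{\log L}\Big\}\le N(n,\kappa,\epsilon)\le C\,L\min\Big\{\kappa^2,\frac n{\log L}\Big\}.
\]
\end{thm}

Thus an error bound improves the cutting plane complexity by a factor of order $\log\log(1/\epsilon)$, and asymptotically by no more. The leading term does not depend on $\kappa$, and knowing the optimal value is worth exactly one dimension. The number of digits at which the improvement is guaranteed to start is polynomial in $n$ and $\log\kappa$. The degree of our polynomial is large, and we do not claim that the algorithm is practical.

The rate has the following explanation. A linearization taken at distance $s$ from a minimizer $\bar x$ passes below $(\bar x,f^*)$. The shortfall, divided by $s$, is at most twice the growth of a difference quotient between the scales $s$ and $2s$. Difference quotients are monotone and bounded, so over $L$ scales this growth is typically about $1/L$. Hence $\nu$ linearizations should give about $\log L$ further digits of the $\nu$ unknowns.

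There are three obstacles to the upper bound. First, the estimate holds along a fixed direction or on average, while an adaptive algorithm can keep meeting exceptional directions. We therefore call the oracle at random points. Second, random subgradients can lie in one hyperplane with overwhelming probability, as for $\max\{\|(x_1,\dots,x_{n-1})\|,|x_n|\}$. We then dilate the space, and use a single potential to pay for both the dilations and the inaccurate linearizations. Third, $K$ need not be a point, which we handle by removing variables. Section \ref{sec:upper} gives the algorithm. Section \ref{sec:lower} gives polyhedral functions on which no algorithm does better.

\subsection{Notation}

The closed Euclidean ball with center $x$ and radius $r$ is $\B(x,r)$, and $\B:=\B(0,1)$. The volume of $\B\subset\R^n$ is $\omega_n$, with $\omega_0=1$. We write $P_K$ for the projection onto $K$, $\|A\|$ for the spectral norm, and $a_+:=\max\{a,0\}$. The \emph{linearization} from a call at $x$ that returns $g$ is $f(x)+\langle g,\cdot-x\rangle$. Logarithms are natural unless a base is shown, and constants in $O(\cdot)$ are absolute.

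\section{Preliminary results}

We rely on two standard theorems.

\begin{thm}\label{thm:ell}
\cite{NY83} (Ellipsoid method) Let $f$ be convex and $1$-Lipschitz on $\R^n$. Let $Q$ be a given ball or cube of dimension at most $n$ and diameter at most $R$. For $\tau>0$, a point $x\in Q$ with $f(x)\le\min_Qf+\tau$ can be found with $O(n^2\log(2+nR/\tau))$ calls.
\end{thm}

We refer to this as minimizing $f$ over $Q$ to accuracy $\tau$.

\begin{thm}\label{thm:net}
\cite{HW87,BEHW89} (Nets for halfspaces) There is an absolute constant $C$ with the following property. Let $g_1,\dots,g_m$ be independent samples from a probability measure on $\R^n$, let $\beta,\pi\in(0,\frac12)$, and suppose $m\ge C\beta^{-1}(n\log(1/\beta)+\log(1/\pi))$. With probability at least $1-\pi$, every open halfspace of measure greater than $\beta$ contains a sample.
\end{thm}

The next two procedures are deterministic and do not use $f^*$.

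\begin{lem}\label{lem:polish}
(Reaching a prescribed gap) Let $f\in\F(n,\kappa)$. Given $x$ and $\tau>0$, a point of gap at most $\tau$ can be found with $O\big(n^2\log(2n\kappa\max\{1,\gap(x)/\tau\})\big)$ calls.
\end{lem}

\begin{proof}
For $j=0,1,\dots$, minimize $f$ over $\B(x,\tau(2n\kappa)^{2^j})$ to accuracy $\tau/2$, obtaining $x'$. Then minimize $f$ over $\B(x',\kappa\tau)$ to accuracy $\tau/4$, obtaining $x''$. Return $x'$ if $f(x')-f(x'')\le\tau/2$.

Suppose $\gap(x')>\tau$. Moving from $x'$ a fraction $\tau/\gap(x')$ of the way to $P_K(x')$ covers a distance of at most $\kappa\tau$ and lowers $f$ by at least $\tau$. So $x'$ is not returned. On the other hand, once the radius reaches $\kappa\gap(x)$, the first ball meets $K$, so $\gap(x')\le\tau/2$ and $x'$ is returned. Round $j$ uses $O(n^22^j\log(2n\kappa))$ calls, and the bound follows by summation.
\end{proof}

\begin{lem}\label{lem:reduce}
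(Localization or reduction) Let $f\in\F(n,\kappa)$, $\tau>0$ and $\gap(y)\le\tau$, and put $\Gamma:=12\sqrt n\,\kappa$. With $O(n^3\log(2n\kappa))$ calls, one can do one of the following.

(a) Verify that $\gap(x)\ge\|x-y\|/\Gamma-\tau$ for all $x$.

(b) Find a hyperplane $H\cong\R^{n-1}$, a point $c\in H$, and $\tilde f\in\F(n-1,140\sqrt n\,\kappa)$ defined on $H$, such that $\tilde f\ge f/2$, $\min\tilde f=f^*/2$ and $\tilde f(c)-\min\tilde f\le\tau$. A call to $\tilde f$ requires one call to $f$.
\end{lem}

\begin{proof}
Minimize $f$ to accuracy $\tau$ over each facet of the cube $Q:=y+[-12\kappa\tau,12\kappa\tau]^n$. Suppose all the values found exceed $f(y)+2\tau$. Then $f\ge f(y)+\tau$ on the boundary of $Q$. By convexity, every $x\notin Q$ satisfies
\[
\gap(x)\ge f(x)-f(y)\ge\frac{\|x-y\|_\infty}{12\kappa}\ge\frac{\|x-y\|}\Gamma.
\]
Points of $Q$ satisfy $\|x-y\|\le\Gamma\tau$, so (a) holds.

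Otherwise we have a point $y'$ on some facet with $\gap(y')\le3\tau$. Let $H$ be the hyperplane parallel to that facet through $c:=(y+y')/2$. Put $\rho:=9\sqrt n\,\kappa\tau$ and
\[
\tilde f(x):=\tfrac12\big[f(x)+(\|x-c\|-2\rho)_+\big]\quad\text{for }x\in H.
\]
By \eqref{eq:eb}, the points $P_K(y)$ and $P_K(y')$ lie in $\B(c,\rho)$, on opposite sides of $H$, and at distance at least $3\kappa\tau$ from $H$. So $\tilde K:=K\cap H\cap\B(c,2\rho)$ is nonempty, and it is the set of minimizers of $\tilde f$. Since $\gap(c)\le2\tau$, only the error bound remains to be checked.

Let $x\in H$ and $s:=2\tilde f(x)-f^*$. The point $q_0:=P_K(x)$ satisfies $\|q_0-x\|\le\kappa s$ and $\|q_0-c\|\le2\rho+2\kappa s$. Put $\mu:=2\kappa s/(\rho+2\kappa s)$ and $q_1:=(1-\mu)q_0+\mu P_K(y)$. Then $q_1\in K\cap\B(c,2\rho)$ and
\[
\|q_1-x\|\le\kappa s+\mu(3\rho+2\kappa s)\le7\kappa s.
\]
Join $q_1$ to whichever of $P_K(y)$ and $P_K(y')$ is on the other side of $H$. This segment has length at most $3\rho$, and meets $H$ after a fraction at most $7\kappa s/(3\kappa\tau)$ of its length. The meeting point is in $\tilde K$. Hence $d(x,\tilde K)\le7\kappa s+63\sqrt n\,\kappa s\le140\sqrt n\,\kappa\cdot\frac s2$.
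\end{proof}

Now fix $\bar x\in K$ and an invertible matrix $A$. For $s>0$, define
\begin{equation}\label{eq:phi}
\phi_s(u):=\frac{\gap(\bar x+sAu)}s,\qquad F_A(s):=\E\,\phi_s(u),
\end{equation}
where the expectation is over $u$ uniform in $\B$. The subgradients of $\phi_s$ at $u$ are the vectors $A^Tg$ with $g\in\partial f(\bar x+sAu)$.

The ball $\B$ contains a double cone over its equator, so $\omega_{n-1}/\omega_n\le n/2$. This ratio bounds the density of $\langle u,e\rangle$ for any unit vector $e$, and therefore
\begin{equation}\label{eq:ball}
\Pr\Big(\langle u,e\rangle\ge\frac1{2n}\Big)\ge\frac14,\qquad\E|\langle u,e\rangle|\ge\frac1{4n}.
\end{equation}

\begin{lem}\label{lem:phi}
(Difference quotients)

(a) Both $\phi_s(u)$ and $F_A(s)$ are nondecreasing in $s$.

(b) If $g\in\partial\phi_s(u)$, then $0\le\langle g,u\rangle-\phi_s(u)\le2[\phi_{2s}(u)-\phi_s(u)]$.

(c) If $s\le T/(16n)$, $\|u\|\le4$ and $g\in\partial\phi_s(u)$, then $\|g\|\le16nF_A(T)$.
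\end{lem}

\begin{proof}
Part (a) follows from convexity. For (b), apply the subgradient inequality at the points $0$ and $2u$, using $\phi_s(0)=0$ and $\phi_s(2u)=2\phi_{2s}(u)$.

For (c), let $e$ be a unit vector. Jensen's inequality conditional on $\langle u,e\rangle$, followed by \eqref{eq:ball}, gives
\[
F_A(T)\ge\E\,\phi_T(\langle u,e\rangle e)\ge\frac14\phi_T\Big(\frac e{2n}\Big)=\frac1{8n}\phi_{T/(2n)}(e).
\]
By (a), we get $0\le\phi_s\le64nF_A(T)$ on $8\B$. The subgradient inequality for a step of length $4$ in the direction $g$ completes the proof.
\end{proof}

\section{A randomized subgradient algorithm for the CIP and CMP}\label{sec:upper}

All parameters are expressed through one integer. For $L\ge3$ and a sufficiently large absolute constant $C_0$, let
\begin{equation}\label{eq:p}
\begin{gathered}
p:=\lceil C_0(n\log(2n)+\log\kappa+\log L)\rceil,\\
m:=p^5,\quad J:=p^7,\quad\delta:=p^{-33},\quad\gamma:=p^{-34},\quad\theta:=p^{60}/L.
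\end{gathered}
\end{equation}
We assume $L\ge p^{62}$, so that $\theta\le p^{-2}$. The algorithm may replace $(f,n,\kappa)$ by a reduced problem from Lemma \ref{lem:reduce}(b). The symbols $f$, $n$, $\kappa$, $K$ and $\Gamma$ then refer to the current problem, while the parameters \eqref{eq:p} stay fixed. We take $C_0$ large enough that, at all times,
\begin{equation}\label{eq:plarge}
p\ge100n,\qquad p\ge3\log L,\qquad p\ge\log(100n^2\kappa),
\end{equation}
and Theorem \ref{thm:net} applies with $\beta=p^{-3}$ and $\pi=e^{-p}$.

\begin{algorithm}\label{alg:main}
(Sampled Newton algorithm with space dilation) Given $f\in\F(n,\kappa)$ with $d(0,K)\le1$, this algorithm finds a point of gap at most $\epsilon$.

\textbf{Step 0:} Set $y=0$, $\tau=1$, $A=I$ and $\tau_{\min}=2^{-n}\epsilon$.

\textbf{Step 1:} Starting from $y$, use Lemma \ref{lem:polish} to replace $y$ by a point of gap at most $\tau$. If $\tau\le\tau_{\min}$, call the oracle at $y$ and stop.

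\textbf{Step 2:} Apply Lemma \ref{lem:reduce}. In case (b), pass to $\tilde f$, set $y=c$ and $A=I$, and repeat this step. If the dimension reaches $0$, call the oracle at $y$ and stop.

\textbf{Step 3:} Let $t:=\Gamma\tau/\gamma$. Draw $u_0,\dots,u_m$ independently and uniformly from $\B$. Let $g_k$ be $A^T$ times the subgradient returned at $y+tAu_k$. In the known model, reset $g_0:=0$. Put $\Lambda:=\max_k\|g_k\|$.

Choose a set $S\subset\{1,\dots,m\}$ of size $n$ such that every $g_k-g_0$ is a linear combination of $\{g_j-g_0\}_{j\in S}$ with coefficients in $[-2,2]$. Let $G$ be the matrix with rows $g_j-g_0$, $j\in S$.

\textbf{Step 4:} Carry out one of the following.

(Dilation) If $\|Gv\|\le p^{-3}\Lambda$ for some unit vector $v$, replace $A$ by $A(I+vv^T/p)$.

(Newton) Otherwise, set $y_0:=y$. For $i=0,\dots,J-1$, put $t_i:=\theta^it$. For each $k\in S\cup\{0\}$, draw a fresh $\xi_{ik}$ uniformly from $\B$, and let $\ell_{ik}$ be the linearization of $f$ at
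\[
y_i+t_iA(u_k+\delta\xi_{ik}).
\]
In the known model, take $\ell_{i0}\equiv f^*$ instead, which needs no call. Let $y_{i+1}$ solve
\begin{equation}\label{eq:newton}
\ell_{ik}(x)=\ell_{i0}(x)\quad\text{for all }k\in S,
\end{equation}
or let $y_{i+1}:=y_i$ if this system is singular. At the end, replace $y$ by $y_J$ if $f(y_J)<f(y)$.

\textbf{Step 5:} Replace $\tau$ by $\theta^J\tau$ and return to Step 1.
\end{algorithm}

\begin{rem}
(Origins of the steps) The set $S$ is an approximate barycentric spanner in the sense of \cite{AK08}, where an efficient construction is given. To see that it exists, pick among the $g_k-g_0$ a basis of their span with maximal volume, and add arbitrary indices if the rank is less than $n$. Setting linearizations equal to the optimal value is the idea of \cite{CD22}. Space dilation goes back to Shor \cite{Sho85}, and our rank one rescaling resembles that of \cite{DV08}. Taking subgradients at random nearby points is familiar from gradient sampling \cite{BLO05}.
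\end{rem}

We call one execution of Steps 3 and 4 a \emph{phase}, and a maximal sequence of phases with the same $f$ an \emph{epoch}. At the start of each epoch, fix $\bar x:=P_K(0)$ for use in \eqref{eq:phi}. The updates keep $\|A^{-1}\|\le1$. Lemma \ref{lem:reduce}(a) holds at the start of every phase, and gives
\begin{equation}\label{eq:start}
\|A^{-1}(y-\bar x)\|\le\|y-\bar x\|\le\Gamma\tau=\gamma t.
\end{equation}
For a given phase, put $\lambda:=1+1/p$, $T:=pt$ and $T^+:=\theta^JT$, and define
\[
\Psi:=\log F_A(T)-\frac1n\log\det A,\qquad\Delta:=\log\frac{F_A(T)}{F_A(T^+)}\in[0,\infty].
\]
Both are determined before the phase begins. Let $\Psi^+$ be defined like $\Psi$, using $T^+$ and the matrix at the end of the phase. If the next phase is in the same epoch, its potential is $\Psi^+$. In a Newton phase, $\Psi^+=\Psi-\Delta$.

\begin{lem}\label{lem:range}
(Range of the potential) Every phase has $\Psi\ge-p$. The first phase of an epoch has $\Psi\le0$.
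\end{lem}

\begin{proof}
Lemma \ref{lem:reduce}(a) and \eqref{eq:start} give $\gap(x)\ge\|x-\bar x\|/\Gamma-2\tau$. By \eqref{eq:ball}, $\E\|Au\|\ge\|A\|/(4n)$. Since $\|A\|\ge1$,
\[
F_A(T)\ge\frac{\|A\|}{4n\Gamma}-\frac{2\gamma}{p\Gamma}\ge\frac{\|A\|}{8n\Gamma}\ge e^{-p}(\det A)^{1/n}.
\]
For the second statement, $F_I\le1$ because $f$ is $1$-Lipschitz.
\end{proof}

Condition on the history before a phase. Since $f$ is differentiable almost everywhere, $g_1,\dots,g_m$ are independent with a common law that does not depend on the oracle. Call the phase \emph{regular} if every open halfspace containing none of them has probability at most $p^{-3}$ under this law. By Theorem \ref{thm:net}, a phase is regular with conditional probability at least $1-e^{-p}$.

\begin{lem}\label{lem:dilate}
(Dilation lowers the potential) In a regular dilation phase, $\Psi^+\le\Psi-p^{-2}$.
\end{lem}

\begin{proof}
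Let $D:=I+vv^T/p$ and $s:=t/\lambda^2$. Then $\det D=\lambda$ and $\lambda T^+\le s$.

\textbf{Case 1: $F_A(s)\le F_A(T)/2$.} The matrix $D/\lambda$ is a convex combination of the orthogonal matrices $I$ and $2vv^T-I$. By convexity and rotation invariance,
\[
F_{AD}(T^+)\le\lambda F_A(\lambda T^+)\le\tfrac\lambda2F_A(T).
\]
So $\Psi^+-\Psi\le\log(\lambda/2)\le-p^{-2}$.

\textbf{Case 2: $F_A(s)>F_A(T)/2$.} Keep the samples fixed. For a fresh $u$ uniform in $\B$, put $g(u):=A^T\nabla f(\bar x+sADu)$. By \eqref{eq:start}, the ellipsoid $\bar x+sAD\B$ lies in the sampling region $y+tA\B$, and it fills a fraction at least $\lambda^{-2n}\ge\frac12$ of that region. By the choice of $S$ and $v$, all samples satisfy
\[
|\langle g_k-g_0,v\rangle|\le2\sqrt n\,p^{-3}\Lambda.
\]
The complement of this slab consists of two open halfspaces. By regularity, $g(u)$ lies outside the slab with probability at most $4p^{-3}$. Lemma \ref{lem:phi}(c) bounds $\|g(u)\|$ and $\Lambda$ by $pF_A(T)$. Hence
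\[
\E|\langle g(u)-g_0,v\rangle|\le(2\sqrt n+8)p^{-2}F_A(T)\le\frac{F_A(s)}{4n}.
\]
The subgradient inequality at $\bar x+sADu$ and the identity $\E\langle v,u\rangle=0$ now give
\[
F_{AD}(s)-F_A(s)\le\frac1p\E\big[\langle g(u)-g_0,v\rangle\langle v,u\rangle\big]\le\frac{F_A(s)}{4np}.
\]
Since $T^+\le s\le T$, Lemma \ref{lem:phi}(a) yields
\[
\Psi^+-\Psi\le\frac1{4np}-\frac{\log\lambda}n\le-\frac1{2np}\le-p^{-2}.\qedhere
\]
\end{proof}

In a Newton phase, put $z_i:=A^{-1}(y_i-\bar x)$. We say that a phase \emph{fails} if it is a Newton phase and $\|z_J\|>\gamma\theta^Jt$.

\begin{lem}\label{lem:fail}
(Probability of failure) Given the history before a phase, the probability that it fails is at most $2p^{-4}+p^{44}\Delta/\theta$.
\end{lem}

\begin{proof}
We may assume $\Delta\le\log2$. Steps 3 and 4 are unchanged when $f$ is multiplied by a positive number, so we normalize $F_A(T)=1$. Then $F_A\ge\frac12$ on $[T^+,T]$, and its total increase over this interval is at most $\Delta$. The interval contains $t_0,\dots,t_{J-1}$. By Lemma \ref{lem:phi}(c), for $s\le t$ all subgradients of $\phi_s$ on $4\B$ have norm at most $p$.

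\textbf{Part 1: A lower bound on $\Lambda$.} On $\B$ we have $0\le\phi_t\le p$, and the mean of $\phi_t$ is at least $\frac12$. So $\phi_t(u_k)\ge\frac14$ with probability at least $1/(4p)$. For $k\ge1$, \eqref{eq:start} shows that $g_k\in\partial\phi_t(u')$ for some $u'\in\B(u_k,\gamma)$. If $\phi_t(u_k)\ge\frac14$, then Lemma \ref{lem:phi}(b) gives $(1+\gamma)\|g_k\|\ge\phi_t(u')\ge\frac14-p\gamma$. Hence
\begin{equation}\label{eq:good1}
\Lambda\ge\tfrac18,
\end{equation}
except with probability $(1-\frac1{4p})^m\le p^{-4}$.

\textbf{Part 2: The subgradients are stable.} Let $r:=p^{-17}$, and let $e_1,\dots,e_n$ be the coordinate vectors. For $u\in\B$, define the nonnegative quantities
\begin{align*}
a(u)&:=\phi_t(u)-\phi_{t_{J-1}}(u),\\
b_j(u)&:=\phi_t(u+re_j)+\phi_t(u-re_j)-2\phi_t(u),\\
V(u)&:=\frac1r\sum_{j=1}^n\big[b_j(u)+2a(u)+8p\delta\big].
\end{align*}
Suppose $t_{J-1}\le s\le t$, $\|u'-u\|\le2\delta$ and $g\in\partial\phi_s(u')$. The corresponding linearization $\ell$ of $\phi_s$ satisfies $\ell\le\phi_s\le\phi_t$ everywhere, and
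\[
\ell(u)\ge\phi_s(u)-4p\delta\ge\phi_t(u)-a(u)-4p\delta.
\]
Therefore
\[
\pm r\langle g,e_j\rangle\le\phi_t(u\pm re_j)-\phi_t(u)+a(u)+4p\delta.
\]
These bounds do not involve $s$ or $u'$. So any two such subgradients are at distance at most $V(u)$.

We have $\E\,a(u)\le\Delta$. Along a chord of $\B$ parallel to $e_j$, the integral of $b_j$ telescopes to the difference of two integrals, each over an interval of length $r$, of a first difference bounded by $pr$. Hence $\E\,b_j(u)\le2pr^2\omega_{n-1}/\omega_n\le npr^2$, and
\[
\E\,V(u)\le n^2pr+\frac{2n\Delta+8np\delta}r\le\tfrac12\big(p^{-14}+p^{18}\Delta\big).
\]
By Markov's inequality and a union bound,
\begin{equation}\label{eq:good2}
V(u_k)\le p^{-5}\quad\text{for }k=0,\dots,m,
\end{equation}
except with probability $p^{-4}+p^{28}\Delta$.

\textbf{Part 3: The linearizations nearly pass through $(\bar x,f^*)$.} Write
\[
\ell_{ik}(\bar x+Az)=f^*-t_i\zeta_{ik}+\langle g_{ik},z\rangle.
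\]
In the known model, $\zeta_{i0}=0$ and $g_{i0}=0$. In all other cases, $g_{ik}\in\partial\phi_{t_i}(u_{ik})$, where $u_{ik}:=z_i/t_i+u_k+\delta\xi_{ik}$. With $w_i:=\phi_{2t_i}-\phi_{t_i}\ge0$, Lemma \ref{lem:phi}(b) says that $0\le\zeta_{ik}\le2w_i(u_{ik})$.

Call round $i$ \emph{accurate} if $\|z_i\|\le\gamma t_i$. Given the history before an accurate round, $u_{ik}$ is uniform on a ball of radius $\delta$ inside $\B(u_k,\lambda\delta)$. So the conditional mean of $\zeta_{ik}$ is at most $2\lambda^n\bar w_i(u_k)$, where $\bar w_i(u)$ is the average of $w_i$ over $\B(u,\lambda\delta)$.

For independent $u$ and $\xi$ uniform in $\B$, the density of $u+\lambda\delta\xi$ is at most $1/\omega_n$ and vanishes outside $\lambda\B$. Therefore
\[
\E\,\bar w_i(u)\le\lambda^n\,\E\,w_i(\lambda u)=\lambda^{n+1}\big[F_A(2\lambda t_i)-F_A(\lambda t_i)\big].
\]
The intervals $[\lambda t_i,2\lambda t_i]$ are disjoint and lie in $[T^+,T]$. Let $Z$ be the sum of all $\zeta_{ik}$ from accurate rounds, with $Z:=0$ in a dilation phase. The set $S$ depends on the samples, so we bound the sum over $S\cup\{0\}$ by the sum over all $k$. This gives
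\[
\E Z\le2\lambda^n\sum_{k=0}^m\sum_{i=0}^{J-1}\E\,\bar w_i(u_k)\le2\lambda^{2n+1}(m+1)\Delta\le3p^5\Delta.
\]
Hence
\begin{equation}\label{eq:good3}
Z\le\gamma\theta p^{-4},
\end{equation}
except with probability $3p^{43}\Delta/\theta$.

\textbf{Part 4: Induction over the rounds.} Consider a Newton phase in which \eqref{eq:good1}, \eqref{eq:good2} and \eqref{eq:good3} hold. The least singular value of $G$ is at least $p^{-3}/8$. Round $0$ is accurate by \eqref{eq:start}. If round $i$ is accurate, Part 2 gives $\|g_{ik}-g_k\|\le p^{-5}$. So the matrix with rows $g_{ik}-g_{i0}$, $k\in S$, has least singular value at least
\[
p^{-3}/8-2\sqrt n\,p^{-5}\ge p^{-3}/16.
\]
The system \eqref{eq:newton} reads $\langle g_{ik}-g_{i0},z_{i+1}\rangle=t_i(\zeta_{ik}-\zeta_{i0})$. It follows that
\[
\|z_{i+1}\|\le16p^3\sqrt n\,t_iZ\le\gamma\theta t_i.
\]
By induction, the phase does not fail. Adding the three exceptional probabilities proves the lemma.
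\end{proof}

We can now count the calls. In the next statement, $n$ and $\nu$ have their original values.

\begin{thm}\label{thm:upper}
(Upper bound) Let $f\in\F(n,\kappa)$ with $d(0,K)\le1$, and suppose $L\ge p^{62}$, with $p$ as in \eqref{eq:p}. Algorithm \ref{alg:main} always stops at a point of gap at most $\epsilon$, after $O(n^2L)$ calls. Its expected number of calls is at most
\[
\big(1+O(1/p)\big)\,\frac{\nu L}{\log(L/p^{60})}.
\]
\end{thm}

\begin{proof}
There are at most $n$ reductions, and undoing one at most doubles the gap. So the output has gap at most $\epsilon$. There are at most $n$ epochs, and the number of phases is at most
\[
M:=\Big\lceil\frac{L+n}{J\log(1/\theta)}\Big\rceil\le L.
\]
Step 2 applies Lemma \ref{lem:reduce} at most $M+n$ times, using $O(p^4)$ calls each time. A phase uses at most $\nu J+O(p^5)$ calls. On entering Step 1 we have $\gap(y)/\tau\le\theta^{-J}$, so that step uses
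\[
O\big(n^2J\log(1/\theta)\big)=O(p^{10})
\]
calls. These estimates give the bound $O(n^2L)$.

Let $\mathcal R$ be the event that all phases are regular. Its complement has probability at most $Me^{-p}\le L^{-2}$. On $\mathcal R$, the potential never increases within an epoch. By Lemma \ref{lem:range}, its decrements over the phases of an epoch other than the last add up to at most $p$. Among those phases, Lemma \ref{lem:dilate} allows at most $p^3$ dilations, and the values of $\Delta$ in Newton phases add up to at most $p$. So on $\mathcal R$ we have $\log\|A\|\le p^2+1$ throughout, and
\[
\sum_{\text{phases}}\min\{1,p^{44}\Delta/\theta\}\le n\big(p^3+1+p^{45}/\theta\big).
\]
Outside $\mathcal R$, this sum is at most $M$. Let $X$ be the number of phases that dilate or fail. Summing Lemma \ref{lem:fail} over the phases gives
\[
\E X\le2Mp^{-4}+O(p^{46}/\theta).
\]

After a Newton phase that does not fail, $\gap(y)\le\|A\|\gamma\theta^Jt=\|A\|\Gamma\theta^J\tau$. On $\mathcal R$, the following Step 1 then uses only $O(p^4)$ calls. Thus the total on $\mathcal R$ is at most $M(\nu J+O(p^5))+O(p^{10})(X+1)$. The complement of $\mathcal R$ contributes $O(1)$ to the expectation. Since $J=p^7$, the expected number of calls is at most
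\[
\nu MJ\big(1+O(1/p)\big)+O(p^{56}/\theta).
\]
Finally, $\log(1/\theta)\le p$, $MJ\le(1+O(1/p))L/\log(1/\theta)$ and $p^{56}/\theta=L/p^4$, which gives the stated bound.
\end{proof}

Restarting turns this into a rate of convergence.

\begin{cor}\label{cor:rate}
(Explicit superlinear rate) For each $n$ and $\kappa$ there is a randomized algorithm with the following property. For every $f\in\F(n,\kappa)$ with $d(0,K)\le1$, the smallest gap among the first $k$ calls is almost surely at most $k^{-(1-o(1))k/\nu}$ as $k\to\infty$.
\end{cor}

\begin{proof}
Run Algorithm \ref{alg:main} repeatedly with $L=L_i:=\exp(i^{1/5})$, starting from an index $i$ beyond which Theorem \ref{thm:upper} applies. Each run is applied to $x\mapsto f(y+\rho x)/\rho$, where $y$ is the previous output and $\rho$ is the current bound on $d(y,K)$. Run $i$ multiplies $\rho$ by $\kappa e^{-L_i}$. The gap after run $i$ is thus at most $e^{-(1-o(1))S_i}$, where $S_i:=\sum_{j\le i}L_j\sim5i^{4/5}L_i$.

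Let $N_i$ be the number of calls in run $i$. Then $N_i=O(n^2L_i)$, and the conditional means of the $N_j$, $j\le i$, add up to at most
\[
(1+o(1))\,5\nu i^{3/5}L_i=(1+o(1))\,\nu S_i/\log S_i.
\]
Since $\sum_ii^{-6/5}<\infty$, the strong law for martingale differences gives the same bound for $\sum_{j\le i}N_j$ almost surely. We also have $S_{i+1}\sim S_i$. So if call $k$ belongs to run $i+1$, then $S_i\ge(1-o(1))(k/\nu)\log k$.
\end{proof}

\section{A lower bound for all randomized algorithms}\label{sec:lower}

As in the lower bounds of \cite{NY83}, the solution is hidden behind a sequence of pieces on finer and finer scales. To preserve \eqref{eq:eb}, we let the slope fall only slightly from one scale to the next. Each piece then hides the finer ones only from a correspondingly large distance, and this produces the factor $\log L$.

\begin{thm}\label{thm:lower}
(Lower bound) Let $1\le\kappa_0<\kappa$, and let $a_1,\dots,a_m$ be unit vectors in $\R^n$ such that
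\[
\sigma(x):=\max_i\langle a_i,x\rangle\ge\|x\|/\kappa_0\quad\text{for all }x.
\]
Suppose $M:=\lfloor\log_2(1/(\kappa\epsilon))\rfloor\ge1$, and put $\eta:=(1-\kappa_0/\kappa)/M$ and $b:=\lceil\log_2(8\kappa/\eta)\rceil$. Then for all integers $w\ge1$ and $q$ with $\nu-n\le q\le\nu-1$,
\[
N(n,\kappa,\epsilon)\ge(q+1)\Big\lfloor\frac M{w+b+1}\Big\rfloor(1-\pi),\quad\text{where }\pi:=\frac{(32m(w+b))^\nu}{2^{w(\nu-q)}}.
\]
\end{thm}

\begin{proof}
We construct a random $f$ and bound the mean cost of an arbitrary deterministic algorithm. Averaging over the random choices of a randomized algorithm then gives the result.

\textbf{Part 1: The functions.} Let $U_1,\dots,U_M$ be independent and uniform in the unit ball of $\R^\nu$. Regard them as vectors in $\R^n\times\R$, with last coordinate $0$ in the known model. For $0\le j\le M$, put $h_j:=2^{-j}$, $s_j:=1-j\eta$, and
\[
(y_j,v_j):=\sum_{i=1}^jh_iU_i,\qquad f_j(x):=v_j+s_j\sigma(x-y_j)-2(h_j-h_M).
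\]
Let $f:=\max_jf_j$ and $\bar x:=y_M$. Both $\|y_j-\bar x\|$ and $|v_j-v_M|$ are at most $h_j-h_M$. Hence
\begin{equation}\label{eq:sandwich}
-4h_j\le f_j(x)-v_M-s_j\sigma(x-\bar x)\le0,
\end{equation}
with equality on the right when $j=M$. Since $s_M=\kappa_0/\kappa$, it follows that $f\in\F(n,\kappa)$, with $K=\{\bar x\}\subset\B$ and $f^*=v_M$. In the known model, $f^*=0$ always.

The affine pieces of $f_j$ are said to have \emph{level} $j$. Order all pieces by level and then by the index of $a_i$, and let the oracle return the first active piece. By \eqref{eq:sandwich},
\begin{equation}\label{eq:mask}
\|x-\bar x\|>4\kappa h_j/\eta\ \Longrightarrow\ \text{no piece of level above $j$ is active at $x$}.
\end{equation}

\textbf{Part 2: One block of scales.} Fix $j$ with $j+w+b+1\le M$. Condition on all the $U_i$ except $U:=U_{j+1}$. Say that a call at $x$ is \emph{near} if $\|x-y_j\|\le2^bh_j$, and is a \emph{hit} if $\|x-\bar x\|\le2^{-w}h_j$. Every hit is near, and whether a given point is near does not depend on $U$. Let $\mathcal E_j$ be the event that a hit occurs and at most $q$ near calls precede the first hit. We show that $\Pr(\mathcal E_j)\le\pi$.

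If the oracle returns a piece of level at most $j$, that piece is the first active piece of $\max_{i\le j}f_i$, a function independent of $U$. By \eqref{eq:mask}, this is the case for every call that is not near. Again by \eqref{eq:mask}, a call that is not a hit returns a piece of level at most $j+w+b$. Give such a call \emph{type} $0$ if the level is at most $j$, and type $(i,j')$ if the piece has level $j'>j$ and gradient $s_{j'}a_i$. A piece of type $(i,j')$ depends on $U$ only through the linear functional
\begin{equation}\label{eq:functional}
\langle(-s_{j'}a_i,1),U\rangle.
\end{equation}

Partition $\mathcal E_j$ according to the sequence of types of the near calls before the first hit. There are at most $(2+m(w+b))^q$ classes. Fix a class. Choose a subspace $W\subset\R^\nu$ of dimension $\nu-q$ on which all its functionals \eqref{eq:functional} vanish. If the class has no such functional and $\nu=n+1$, then $q\ge1$, and we choose $W\subset\R^n\times\{0\}$. In every case, $|v|\le\|y\|$ for all $(y,v)\in W$.

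Suppose $U$ and $U'$ belong to this class and $U-U'\in W$. By induction on the calls, the two runs receive identical answers before their first hits, and make these hits at the same point. The two minimizers are therefore at distance at most $2^{1-w}h_j$. So the $\R^n$ component of $U-U'$ has norm at most $2^{2-w}$, and $\|U-U'\|\le2^{3-w}$.

Thus the class meets each translate of $W$ in a set of diameter at most $2^{3-w}$. By Fubini's theorem, its probability is at most
\[
\frac{\omega_q\omega_{\nu-q}}{\omega_\nu}\,2^{(3-w)(\nu-q)}\le16^\nu\,2^{-w(\nu-q)}.
\]
Here we used that a product of two unit balls lies in $\sqrt2\,\B$. Summing over the classes gives $\Pr(\mathcal E_j)\le\pi$.

\textbf{Part 3: Adding the blocks.} A call with gap at most $\epsilon$ is within $\kappa\epsilon\le h_M$ of $\bar x$, so it is a hit for every $j$ in Part 2. If the cost is finite and $\mathcal E_j$ does not occur, then at least $q+1$ earlier calls are near but are not hits. They satisfy
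\[
2^{-w}h_j<\|x-\bar x\|\le2^{b+1}h_j.
\]
These shells are disjoint as $j$ runs over the nonnegative multiples of $w+b+1$. There are $\lfloor M/(w+b+1)\rfloor$ admissible multiples, and taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) For fixed $n$ and $\kappa$, we have $p\to\infty$ and $\log p=o(\log L)$. So Theorem \ref{thm:upper} gives the upper bound.

For the lower bound, fix $\kappa_0\in(1,\kappa)$ and let the $a_i$ be a sufficiently fine net of the unit sphere. Then $M\sim L/\log2$ and $b\sim\log_2L$. Apply Theorem \ref{thm:lower} with $q=\nu-1$ and $w=\lceil\sqrt b\,\rceil$. Since $\pi\to0$, we obtain $N\ge(1-o(1))\nu L/\log L$.

(b) If $C$ is large, the assumption on $L$ implies $L\ge p^{120}$. Theorem \ref{thm:upper} then gives $N=O(nL/\log L)$.

We recall the argument of \cite{Gof77} for $N=O(\kappa^2L)$. Suppose $r:=d(x,K)\le\rho$ and $0\ne g\in\partial f(x)$. The point $x^+:=x-(\rho/\kappa)g/\|g\|$ satisfies
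\[
d(x^+,K)^2\le r^2-\frac{2r\rho}{\kappa^2}+\frac{\rho^2}{\kappa^2}\le(1-\kappa^{-2})\rho^2,
\]
where the last inequality follows by checking $r=0$ and $r=\rho$. Iterating from $\rho=1$ gives the claim.

For the lower bound, $N$ is nondecreasing in $\kappa$, and replacing $\kappa$ by $\min\{\kappa,4\sqrt n\}$ does not change $\min\{\kappa^2,n/\log L\}$. So assume $\kappa\le4\sqrt n$. Split the coordinates into $B:=\lfloor\kappa^2/16\rfloor$ nonempty groups of size at most $\lceil n/B\rceil$. In the coordinate subspace of each group, take a $\frac12$-net of the unit sphere with at most $5^{\lceil n/B\rceil}$ points. Let the $a_i$ be all these points. Then $\sigma(x)\ge\|x\|/(2\sqrt B)$, so we may take $\kappa_0=\kappa/2$. Moreover,
\[
L\le M\le2L,\qquad b=O(\log L),\qquad\log m=O(n/\kappa^2+\log L).
\]
Take $q=\lfloor\nu/2\rfloor$, and choose $w=O(\log m+\log L)$ with $2^{w/2}\ge64m(w+b)$. Then $\pi\le\frac12$, and $w+b+1\le M$ if $C$ is large. Theorem \ref{thm:lower} bounds $N$ below by a positive absolute constant times $nL/(n/\kappa^2+\log L)$. This quantity is at least $\frac12L\min\{\kappa^2,n/\log L\}$.
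\end{proof}

\begin{rem}
(Slater points do not help) The functions in Theorem \ref{thm:lower} are polyhedral. In the known model, the CIP for $f-\epsilon$ has a strictly feasible point, so it satisfies the condition $0\notin\partial f(x)$ of \cite[Theorem 4.4]{Pan14} on the boundary of its feasible set. By convexity, $(f-\epsilon)_+\in\F(n,\kappa)$. Solving this CIP to accuracy $\epsilon$ minimizes $f$ to accuracy $2\epsilon$. Hence the lower bound in Theorem \ref{thm:main}(a) persists for strictly feasible polyhedral inequalities, if no bound is placed on the number of pieces or on the margin of feasibility.
\end{rem}

\section{Conclusion}

For Lipschitz convex functions with a global error bound, and for fixed $n$ and $\kappa>1$, the best randomized algorithm spends on average $\nu$ calls to divide the error by $L^{1+o(1)}$ in the worst case. This quantifies both the length of a superlinear cycle and its gain.

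Two questions are left open. Our lower bound applies to deterministic algorithms, but our upper bound uses randomization, and we do not know whether the deterministic complexity is the same. We have also not determined the accuracy at which the factor $\log\log(1/\epsilon)$ first appears; no effort was made to reduce the exponent $60$ in Theorem \ref{thm:upper}.

\end{document}
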